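# Sharp Inflation Factors for Bootstrap Confidence Balls to Cover a Pseudo-true Parameter, for Any Estimator in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous confidence regions in high dimensions are often built with the paired bootstrap. The usual justification requires an approximately linear estimator, and for post-selection estimators it typically rests on a beta-min condition. We determine what the bootstrap guarantees with no regularity condition on the estimator. Consider $n$ independent and identically distributed observations and any estimator with values in a separable metric space. Let $\hat r$ be the radius of its bootstrap confidence ball at nominal level $1-\alpha$. We prove that the ball of radius $5\hat r$ covers a deterministic pseudo-true parameter with probability at least $1-3\alpha^{1/24}-Ce^{-cn}$, where $C$ and $c$ are universal. In the Euclidean norm, every factor $K>\sqrt e$ gives a bound of the same form, with exponent and constants depending only on $K$. The target depends on the distribution and the procedure, and need not be the true parameter. The bounds involve neither the dimension nor any moment. Both factors are sharp: below $5$ in the maximum norm, or below $\sqrt e$ in the Euclidean norm, the coverage of every deterministic target can be arbitrarily close to zero at every fixed nominal level. The Euclidean worst case is attained by the lasso+partial ridge estimator in a sparse Gaussian linear model with $p/n\to\infty$.

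*Key words and phrases:* Bootstrap, High-dimensional inference, Lasso+partial ridge, Pseudo-true parameter, Simultaneous confidence intervals, Uniform validity.

## 1. Introduction

Estimators for high-dimensional data often combine several steps, such as screening, selection, tuning and refitting. Their sampling distributions are rarely known. The bootstrap (Efron 1979) is attractive here because it treats the whole procedure as a black box. A basic question is how badly it can understate the sampling error of such a procedure, particularly when many coefficients are assessed together.

Existing guarantees fall into three groups. The first concerns averages and estimators close to averages. It includes bootstrap theory for empirical processes (Giné and Zinn 1990; Maillard and Saumard 2026), high-dimensional means (Arlot et al. 2010; Chernozhukov et al. 2017) and the de-sparsified lasso (Dezeure et al. 2017; Zhang and Cheng 2017). The second consists of variance inequalities for general statistics (Efron and Stein 1981; Dembo et al. 2001). These need moments and average over data sets, so they do not give coverage for the radius computed from the observed data. The third treats arbitrary algorithms, but asks other questions. Soloff et al. (2024a,b) show that bagging makes algorithms with bounded output stable to the deletion of one observation. Kuchibhotla et al. (2024) build confidence regions from disjoint subsamples. On the negative side, the bootstrap can fail for the lasso (Chatterjee and Lahiri 2010) and when $p$ is proportional to $n$ (El Karoui and Purdom 2018; Clarté et al. 2024).

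Our starting point is the bootstrap lasso+partial ridge (LPR) method of Liu, Xu and Li (2020). They justify its residual version under cliff-weak-sparsity, which excludes coefficients of order $n^{-1/2}$. They leave open the theory of the paired version and the treatment of many coefficients at once. They also suggest that their methods may be uniformly valid for a pseudo-true parameter, such as the nearest cliff-weakly sparse vector. Changing the target is natural, because uniform coverage of the true coefficients can force long intervals (Pötscher 2009; Cai and Guo 2017).

We prove a form of this suggestion for the paired bootstrap, for the whole coefficient vector and for every estimator. Our target is determined by the distribution of the procedure rather than by a nearest sparse model. The radius must be multiplied by a constant, and we find the critical constant. The main difficulty is that the radius is random: a data set might produce both an unusual estimate and an unusually small radius.

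**Our contributions** are as follows. All of them concern independent and identically distributed (i.i.d.) data and a metric fixed in advance.

First, in any separable metric space, five times the bootstrap radius covers a pseudo-true parameter. The miscoverage is at most a power of $\alpha$ plus a term exponentially small in $n$, uniformly over distributions, estimators and dimensions.

Second, in a Hilbert space, the same holds for every factor above $\sqrt e\approx1.65$.

Third, both factors are sharp, and below them no fixed change of nominal level restores coverage. The LPR estimator itself attains the Euclidean worst case. In the same Gaussian example, with $p/n\to\infty$, its $95\%$ paired percentile interval for a zero coefficient has limiting coverage $86.5\%$.

Our exponents of $\alpha$ are small, and the general bounds are not numerically informative at conventional levels. Some loss of exponent is unavoidable. When the bootstrap distances or the radius concentrate, we obtain useful asymptotic guarantees at conventional levels.

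Section 2 defines the procedure, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Framework and definitions

### 2.1 Overview and background

Let $\hat\theta=T(Z_1,\dots,Z_n)$ be an estimator. Let $\hat\theta^*=T(Z_1^*,\dots,Z_n^*)$ be its value on $n$ draws with replacement from the data. In regression, $Z_i=(x_i,y_i)$, and this is the paired bootstrap. The map $T$ may be randomized. Any data-driven tuning is part of $T$ and is repeated on each resample. We write $\mathrm{pr}^*$ for probability given the data, and $\rho=1-1/e$ for the limiting fraction of observations that appear in a resample.

**Condition 1.** The $Z_i$ are i.i.d., and $T$ is measurable with values in a separable metric space $(\mathcal M,d)$.

**Condition 2.** The radius $\hat r\in[0,\infty)$ is computed from the data, possibly with extra randomness. For some $\alpha\in(0,1)$, a fresh bootstrap replicate satisfies
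$$\mathrm{pr}\{d(\hat\theta^*,\hat\theta)>\hat r\}\le\alpha .$$

Condition 2 holds by construction for the *exact radius*, the $(1-\alpha)$ quantile of $d(\hat\theta^*,\hat\theta)$ under $\mathrm{pr}^*$.

**Definition 1.** The bootstrap ball is $\mathcal B=\{\theta:d(\hat\theta,\theta)\le\hat r\}$. Its inflation by the factor $K$ is the ball with the same center and radius $K\hat r$. A *pseudo-true parameter* is a nonrandom point of $\mathcal M$. It may depend on $n$, the distribution of $Z_1$, the estimator, the radius rule, $\alpha$ and $K$.

### 2.2 The LPR estimator

Let $\hat S$ be the support of a minimizer of $\|Y-X\beta\|_2^2/(2n)+\lambda_1\|\beta\|_1$. The LPR estimator is
$$\hat\beta_{\rm LPR}=\arg\min_\beta\Big\{\frac1{2n}\|Y-X\beta\|_2^2+\frac{\lambda_2}2\sum_{j\notin\hat S}\beta_j^2\Big\},$$
with ties broken measurably. For $\hat\theta=\hat\beta_{\rm LPR}$, the maximum norm gives simultaneous intervals, and the Euclidean norm on a group of coefficients gives a joint region. For $\hat\theta=\hat S$, the Hamming distance gives a set of models. Condition 1 allows misspecified models, designs with infinite variance and coefficients of any size.

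### 2.3 The inflated bootstrap ball

**Algorithm 1.** The inputs are the data, $\alpha$, $K$ and an integer $B\ge1/\alpha-1$.

1. Compute $\hat\theta$ and bootstrap replicates $\hat\theta^{*(1)},\dots,\hat\theta^{*(B)}$.
2. Let $\hat r$ be the $\lceil(B+1)(1-\alpha)\rceil$th smallest of the distances $d(\hat\theta^{*(b)},\hat\theta)$.
3. Return $\{\theta:d(\hat\theta,\theta)\le K\hat r\}$.

This radius satisfies Condition 2 because the replicates are exchangeable. In particular, $B$ need not grow with the dimension.

## 3. Theoretical results

### 3.1 Overview

Theorems 1 and 2 give the coverage guarantees. Theorems 3 and 4 show that their factors cannot be reduced. Corollaries 1 and 2 treat conventional levels and true parameters. We use $C,c$ for positive universal constants and $C_K,c_K$ for positive constants depending only on $K$.

### 3.2 Coverage for arbitrary estimators

**Theorem 1.** Under Conditions 1 and 2, there is a pseudo-true parameter $\theta$ such that
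$$\mathrm{pr}\{d(\hat\theta,\theta)>5\hat r\}\le3\alpha^{1/24}+Ce^{-cn}.$$

**Theorem 2.** Suppose Conditions 1 and 2 hold and $\mathcal M$ is a Hilbert space. For every $K>\sqrt e$, there is a pseudo-true parameter $\theta$ such that
$$\mathrm{pr}\{\|\hat\theta-\theta\|>K\hat r\}\le C_K(\alpha^{c_K}+e^{-c_Kn}).$$

**Remark 1.** The theorems control sampling variability, not bias. They also have a consequence that mentions no target. If an independent study yields $(\hat\theta',\hat r')$, then $d(\hat\theta,\hat\theta')\le K(\hat r+\hat r')$, except with at most twice the stated probability.

**Remark 2.** The source of $\sqrt e$ is classical. For a nonrandomized estimator with second moments, the Hoeffding decomposition gives
$$E\|\hat\theta-E\hat\theta\|^2\le(1-1/n)^{-n}E\|\hat\theta^*-\hat\theta\|^2;$$
compare Efron and Stein (1981) and Dembo et al. (2001). Theorem 2 shows that the same constant governs coverage with high probability, using the observed radius and no moments.

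**Remark 3.** A bound of order $\alpha$ is impossible under Conditions 1 and 2 alone. Section A2 shows that the exponent cannot exceed $1/e$, however large $K$ is.

### 3.3 Sharpness of the two factors

**Theorem 3.** Fix $\alpha,\eta\in(0,1)$. For every sufficiently large $n$, there exist a distribution on a finite set, a dimension $p$ and a permutation-invariant estimator in $\mathbb R^p$ with the following property. For the exact radius in the maximum norm and every $K<5$,
$$\sup_{\theta\in\mathbb R^p}\mathrm{pr}\{\|\hat\theta-\theta\|_\infty\le K\hat r\}\le\eta .$$

The estimator in Theorem 3 is artificial and its dimension is very large. In the Euclidean norm, the worst case occurs in a standard model.

**Condition 3.** We have $y_i=x_i^{\rm T}\beta^0+\epsilon_i$, where the $x_i\sim N(0,I_p)$ and $\epsilon_i\sim N(0,\sigma^2)$ are all independent. The support $S$ of $\beta^0$, its nonzero entries and $\sigma>0$ are fixed. As $n\to\infty$, we have $p/n\to\infty$, $\lambda_1\to0$ and $n\lambda_1^2/\log p\to\infty$. We take $\lambda_2=1/n$.

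Both hard sparsity and the beta-min condition hold here, and $\lambda_2$ is the value recommended by Liu, Xu and Li (2020).

**Theorem 4.** Suppose Condition 3 holds, and fix $\alpha\in(0,1)$.

(a) Let $\hat\theta=(\hat\beta_{\rm LPR})_{S^c}$, and let $\hat r$ be the exact radius in either the Euclidean or the maximum norm. If $K<\sqrt e$, then
$$\sup_\theta\mathrm{pr}\{\|\hat\theta-\theta\|\le K\hat r\}\to0 .$$
If $K>\sqrt e$, the inflated ball covers $\beta^0_{S^c}$ with probability tending to one.

(b) Fix $j\notin S$. The interval between the $\alpha/2$ and $1-\alpha/2$ bootstrap quantiles of $(\hat\beta^*_{\rm LPR})_j$ covers $\beta_j^0$ with probability tending to
$$2\Phi\big\{\Phi^{-1}(1-\alpha/2)/\sqrt{e-1}\big\}-1,$$
where $\Phi$ is the standard normal distribution function. For $\alpha=0.05$, this is $0.865$.

**Remark 4.** When $p\gg n$, the partial ridge nearly interpolates the data, so it ignores how often an observation is drawn. Only the fraction $1/e$ of omitted observations separates a replicate from the original fit. Part (b) shows that the paired bootstrap LPR interval is not asymptotically valid in this regime. It does not conflict with the residual bootstrap theory of Liu, Xu and Li (2020), or with their simulations at $p/n=2.5$.

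### 3.4 Conventional levels and true parameters

**Corollary 1.** Consider a sequence of problems satisfying Conditions 1 and 2, with $n\to\infty$ and $\alpha$ fixed.

(a) Suppose $\mathrm{pr}\{d(\hat\theta^*,\hat\theta)>(1+\varepsilon)\hat r\}\to0$ for every $\varepsilon>0$. Then, for every $K>5$, the inflated ball covers a pseudo-true parameter with probability tending to one. In Hilbert spaces, $K>\sqrt e$ suffices.

(b) Suppose instead that $\hat r/r_n\to1$ in probability, for constants $r_n>0$. Then, for every $K>5$, the inflated ball covers a pseudo-true parameter with probability at least $1-5\alpha-o(1)$.

The hypothesis of (a) concerns only the upper tail of the bootstrap distances. It holds, for example, in the setting of Theorem 4(a).

**Corollary 2.** Suppose $\mathcal M$ is a normed space and $(\hat\theta-\theta^0,\hat r)$ has the same law as $(\theta^0-\hat\theta,\hat r)$. Then Theorems 1 and 2, under their respective hypotheses, hold with $\theta=\theta^0$ and with their bounds doubled.

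**Remark 5.** Corollary 2 applies with $\theta^0=\beta^0$ in a linear model whose errors are symmetric given $x_i$, whenever $T(X,Y+Xb)=T(X,Y)+b$ and $T(X,-Y)=-T(X,Y)$ on the sample and its resamples. Indeed, the map $y\mapsto2x^{\rm T}\beta^0-y$ preserves the law of the data and reflects every fit about $\beta^0$.

## 4. Conclusion and future work

For i.i.d. data, the amount by which the bootstrap can understate sampling variability is bounded independently of the estimator and the dimension. As the nominal level tends to one, the critical inflation factor is $5$ for simultaneous intervals and for general metrics, and $\sqrt e$ for Euclidean balls. The paired bootstrap LPR method therefore has a uniform guarantee for a pseudo-true parameter after inflation. In the Euclidean norm it is also a least favorable case.

We have not determined the best exponent of $\alpha$ for a given $K$, or the behavior at $K=\sqrt e$. The critical factors for other $\ell_q$ norms remain open. Our results allow fixed weights in the norm, but not weights estimated from the same data, so they do not cover studentized regions.

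## Appendix

Section A1 contains the proofs. Section A2 gives the example for Remark 3.

## A1. Proof of Theorems

### A1.1 Proof of Theorem 1

We first replace resamples by subsamples of a fixed size. Permute the data uniformly at random before computing $(\hat\theta,\hat r)$. This leaves the joint law of $(\hat\theta,\hat r,\hat\theta^*)$ unchanged. We may therefore assume that the conditional law of $(\hat\theta,\hat r)$ is a symmetric function of the data. When several data sets appear below, all extra randomness is drawn independently.

For a sample $y$ of size $k\le n$, let $\nu_y$ be the law of $T$ on $n$ draws from $y$, conditioned on all $k$ indices being drawn. It is symmetric in $y$. Let $D_n$ be the number of distinct indices in a bootstrap sample. Then $D_n/n\to\rho$ in probability. Given $D_n=k$, these indices form a uniform $k$-subset $I$, and $\hat\theta^*\sim\nu_{Z_I}$.

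By symmetry, $e_k=E\nu_{Z_I}(\mathcal B^c)$ is the same for every fixed $k$-subset $I$. Condition 2 says that $\sum_k\mathrm{pr}(D_n=k)e_k\le\alpha$. Hence any set $\mathcal K$ with $\mathrm{pr}(D_n\in\mathcal K)>0$ contains a $k$ such that
$$E\nu_{Z_I}(\mathcal B^c)\le\alpha_1:=\alpha/\mathrm{pr}(D_n\in\mathcal K)\quad\text{for every fixed }I\text{ with }|I|=k.\tag{A1}$$

For a function $g$ of an i.i.d. sample $V=(V_1,\dots,V_N)$, write $g^I=E(g\mid V_I)$, and let $[k]=\{1,\dots,k\}$. The next lemma says that two likely events both remain possible after part of the sample is revealed. It is a variant of the reverse hypercontractive bounds of Mossel et al. (2013). We give a direct proof in Section A1.6.

**Lemma 1.** Let $g_0,g_1$ be symmetric functions of $V$ with values in $[0,1]$ and means $u_0,u_1$. If $l\ge1$ is an integer, $\zeta>0$ and $k\le(1-2^{-l}-\zeta)N$, then
$$E\big(g_0^{[k]}g_1^{[k]}\big)^{1/2}\ge(u_0u_1)^{2^{l-1}}-e^{-2\zeta^2N}.$$

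**Proposition 1.** Suppose Conditions 1 and 2 hold, and let $t\ge0$.

(i) There is a $\theta$ with $\mathrm{pr}\{d(\hat\theta,\theta)>\hat r+4t\}\le5\alpha\{1+o(1)\}+2\,\mathrm{pr}(\hat r>t)$, where the $o(1)$ term depends only on $n$.

(ii) If $2\alpha^{1/24}+Ce^{-cn}\le\delta<1$ and $\mathrm{pr}(\hat r\le t)\ge\delta$, there is a $\theta$ with $\mathrm{pr}\{d(\hat\theta,\theta)>\hat r+4t\}\le\delta/2$.

*Proof.* Apply (A1) with $\mathcal K=[n/2,\,0.635n]$. Since $1/2<\rho<0.635$, we have $\alpha_1=\alpha\{1+o(1)\}$. By enlarging $C$, we may assume in (ii) that $n$ is large and $\alpha_1\le2\alpha$.

Take independent i.i.d. blocks $A,J,W,W'$ of sizes $n-k$, $2k-n$, $n-k$ and $n-k$. Put $V=(W,W')$, which has size $N=2(n-k)\ge0.73n$. Then $k\le0.87N$. Form three data sets of size $n$:
$$Z^{(1)}=(A,J,W),\qquad Z^{(2)}=(J,W,W'),\qquad Z^{(3)}=(V_{[k]},\ n-k\text{ new observations}).$$
Let $\mathcal B_i$ be the bootstrap ball of $Z^{(i)}$, with center $\hat\theta_i$ and radius $\hat r_i$. Draw
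$$\Theta\sim\nu_{(A,J)},\qquad T_1\sim\nu_{(J,W)},\qquad T_2\sim\nu_{V_{[k]}}.$$
By (A1), each of the five inclusions
$$\Theta\in\mathcal B_1,\quad T_1\in\mathcal B_1,\quad T_1\in\mathcal B_2,\quad T_2\in\mathcal B_2,\quad T_2\in\mathcal B_3$$
fails with probability at most $\alpha_1$.

If all five hold and $\hat r_1,\hat r_2\le t$, then $d(\hat\theta_3,\Theta)\le\hat r_3+4t$. Since $\Theta$ is independent of $(\hat\theta_3,\hat r_3)$, Fubini's theorem gives (i).

For (ii), note that $\hat r_1$ and $\hat r_2$ are conditionally i.i.d. given $(J,W)$. Thus $\mathrm{pr}(\hat r_1\le t,\hat r_2\le t)\ge\delta^2$. By the first three inclusions, the event
$$F_1=\{\hat r_2\le t,\ d(\hat\theta_2,\Theta)\le3t\}$$
has probability at least $\delta^2-3\alpha_1$. By the fourth, $\mathrm{pr}\{F_1,\ d(T_2,\Theta)>4t\}\le\alpha_1$.

The pair $(J,\Theta)$ is independent of $V$. For each value of this pair, define
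$$g_1(V)=\mathrm{pr}(F_1\mid V,J,\Theta),\qquad f(y)=\nu_y\{z:d(z,\Theta)\le4t\}.$$
The function $g_1$ is symmetric in $V$. Put $u_1=E_Vg_1$ and $w_1=E_V[g_1(V)\{1-f(V_{[k]})\}]$. Since $\alpha_1\le\delta^2/12$, averaging over $(J,\Theta)$ gives
$$E\Big(u_1-\frac{\delta^2}{4\alpha_1}w_1\Big)\ge\delta^2-3\alpha_1-\frac{\delta^2}4\ge\frac{\delta^2}2 .$$
We can therefore fix a value of $(J,\Theta)$, with $\Theta=\theta$, for which
$$u_1\ge\delta^2/2,\qquad w_1\le4\alpha_1u_1/\delta^2.\tag{A2}$$

Now regard $V$ as the first $N$ observations of a new data set of size $n$. For this data set, let
$$F_0=\{d(\hat\theta,\theta)>\hat r+4t\},\qquad g_0=\mathrm{pr}(F_0\mid V),\qquad u_0=\mathrm{pr}(F_0).$$
On $F_0$, the ball $\mathcal B$ contains no point within $4t$ of $\theta$. Hence (A1) gives $E\{g_0f(V_{[k]})\}\le\alpha_1$. Write $1=f+(1-f)$ and apply the Cauchy–Schwarz inequality to each term. With (A2), this yields
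$$E\big(g_0^{[k]}g_1^{[k]}\big)^{1/2}\le(\alpha_1u_1)^{1/2}+w_1^{1/2}\le3(\alpha_1u_1)^{1/2}/\delta.\tag{A3}$$

Suppose $u_0>\delta/2$, so that $(u_0u_1)^4\ge\delta^{12}/256$. Apply Lemma 1 with $l=3$ and $\zeta=0.005$. Since $\delta\ge Ce^{-cn}$, the left side of (A3) is at least $(u_0u_1)^4/2\ge\delta^4u_1^4/32$. Using $u_1\ge\delta^2/2$, we obtain $\delta^{12}\le96\cdot2^{7/2}\alpha_1^{1/2}$. Thus $\delta^{24}<2^{22}\alpha$, which contradicts $\delta\ge2\alpha^{1/24}$. ∎

To prove Theorem 1, take $\delta=2\alpha^{1/24}+Ce^{-cn}$. We may assume $\delta<1$. Choose $t$ such that
$$\mathrm{pr}(\hat r<t)\le\delta\le\mathrm{pr}(\hat r\le t).\tag{A4}$$
When $\hat r\ge t$, we have $\hat r+4t\le5\hat r$. Proposition 1(ii) therefore bounds the miscoverage by $3\delta/2$. ∎

### A1.2 Proof of Theorem 2

We first choose a target that is close to every convex set on which the resampling distribution often concentrates. If this target were missed too often, there would be a whole grid of data sets that all miss it. A variance inequality on the grid rules this out.

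*Step 1: constants.* Fix integers $a<b$ such that $a/b>\rho$ and $\kappa K^2>1$, where $\kappa=1-a/b$. This is possible because $K^2>e$. Fix $\zeta\in(0,1/2)$ with $(1-\zeta)a/b>\rho$. Put
$$\varepsilon=\frac{\kappa K^2-1}{107},\qquad L=\lceil36/\varepsilon^2\rceil+1,\qquad q=\lceil2184a/\varepsilon\rceil+1,\qquad Q=q^b .$$
These numbers depend only on $K$. By enlarging $C_K$, we may assume that $n$ is large. Let $N=a\lfloor n/b\rfloor$. Choose a new $k\le(1-\zeta)N$ for which (A1) holds with $\alpha_1\le2\alpha$.

For an i.i.d. sample $V$ of size $N$, let $\mu_V$ be the average of $\nu_{V_I}$ over all $k$-subsets $I$. If $V$ occupies $N$ fixed positions of a data set with bootstrap ball $\mathcal B$, then
$$E\mu_V(\mathcal B^c)\le2\alpha.\tag{A5}$$
Given $\eta,\tau\in(0,1)$, call a Borel set $H$ *popular* if $\mathrm{pr}\{\mu_V(H)\ge1-\tau\}\ge\eta$. The following lemma is proved in Section A1.6.

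**Lemma 2.** There are $\gamma,c_1,n_0>0$, depending only on $K$, with the following property. If $n\ge n_0$, $\eta\le1/2$, $\eta^\gamma\ge e^{-c_1n}$ and $\tau=\eta^\gamma/(2L)$, then any $L$ or fewer popular sets have a common point.

Let $\delta=C_K(\alpha^{c_K}+e^{-c_Kn})$, and assume $\delta<1$. Set
$$\eta=\frac{\delta^Q}{2^{b+2}Q},\qquad\tau=\frac{\eta^\gamma}{2L}.$$
Both are constant multiples of powers of $\delta$. Hence, for $C_K$ large and $c_K$ small, Proposition 1(ii) and Lemma 2 apply, and
$$2\alpha\le\eta\tau/Q.\tag{A6}$$

*Step 2: the target.* Take $t$ as in (A4), and let $\theta_0$ be the point given by Proposition 1(ii). Let $H_0$ be the closed ball of radius $6t$ about $\theta_0$. With probability at least $\delta/2$, we have both $\hat r\le t$ and $\|\hat\theta-\theta_0\|\le5t$, and then $\mathcal B\subset H_0$. By (A5), (A6) and Markov's inequality,
$$\mathrm{pr}\{\mu_V(H_0)\ge1-\tau\}\ge\delta/2-\eta\ge\eta .$$
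So $H_0$ is popular.

We now use the nearest-point argument behind the dimension-free Helly theorem of Adiprasito et al. (2020). Given popular closed convex sets $H_0,\dots,H_j$ with $j<L$, let $\theta_j$ be the point of their intersection nearest to $\theta_0$. It exists by Lemma 2. If some popular closed convex set lies at distance greater than $\varepsilon t$ from $\theta_j$, call it $H_{j+1}$ and continue. The projection inequality gives
$$\|\theta_{j+1}-\theta_0\|^2\ge\|\theta_j-\theta_0\|^2+\|\theta_{j+1}-\theta_j\|^2>\|\theta_j-\theta_0\|^2+\varepsilon^2t^2 .$$
If the process reached $j=L-1$, we would have $\|\theta_j-\theta_0\|^2>36t^2$, although $\theta_j\in H_0$. It therefore stops earlier, at a point $\theta\in H_0$ that is within $\varepsilon t$ of every popular closed convex set. Translate so that $\theta=0$.

Outside an event of probability at most $3\delta/2$, we have $\hat r\ge t$ and $\|\hat\theta\|\le\hat r+10t$. If in addition $\|\hat\theta\|>K\hat r$, then $(K-1)\hat r<10t$. This forces $t>0$ and $\hat r\le16t$. It therefore suffices to show, for $t>0$, that
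$$F=\{t\le\hat r\le16t,\ \ K\hat r<\|\hat\theta\|\le26t\}$$
has probability at most $\delta$. Suppose that it has larger probability.

*Step 3: a grid of data sets.* Divide the $n$ positions into $b$ blocks, each of size at least $\lfloor n/b\rfloor$. Draw $q$ independent versions of each block. Every $\omega\in[q]^b$ selects one version of each block and so defines a data set. Denote its center, radius and ball by $\hat\theta_\omega$, $\hat r_\omega$ and $\mathcal B_\omega$.

All $Q$ data sets satisfy $F$ with probability at least $\delta^Q$. This is the box-counting argument of Erdős (1964). Given the versions of blocks $2,\dots,b$, the $q$ layers $\{\omega:\omega_1=i\}$ are i.i.d. By Jensen's inequality, the probability for the whole grid is at least the $q$th power of the probability for one layer. Repeating this for each remaining block gives the bound.

A *face* $\phi=(I,\phi_I)$ consists of a set $I\subset[b]$ of size $a$ and a version $\phi_l$ of each block $l\in I$. Write $\omega\in\phi$ if $\omega_I=\phi_I$. There are at most $2^bQ$ faces, and at most $2^bQ$ pairs $(\omega,\phi)$ with $\omega\in\phi$. Let $V_\phi$ be the first $N$ observations in the blocks of $\phi$. Let $m_\phi$ be the average of $\hat\theta_\omega$ over all $\omega$ with $\omega_l\ne\phi_l$ for every $l\in I$. Then $m_\phi$ is independent of $V_\phi$. Define
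$$H_\phi=\{z:\langle z,m_\phi\rangle\ge52\varepsilon t^2\}.$$
If $\|m_\phi\|\le26t$, this set is empty or lies at distance at least $2\varepsilon t$ from the origin. It is then not popular, by Step 2. Independence gives
$$\mathrm{pr}\{\|m_\phi\|\le26t,\ \mu_{V_\phi}(H_\phi)\ge1-\tau\}\le\eta .$$
For $\omega\in\phi$, (A5) and (A6) give $\mathrm{pr}\{\mu_{V_\phi}(\mathcal B_\omega^c)>\tau/Q\}\le\eta$.

These exceptional events have total probability at most $2^{b+1}Q\eta=\delta^Q/2$. We can thus fix a realization in which none of them occurs and every data set satisfies $F$. For each face, $\mu_{V_\phi}(H_\phi^c)>\tau$, whereas $\mu_{V_\phi}(\bigcup_{\omega\in\phi}\mathcal B_\omega^c)\le\tau$. Hence there is a point $z_\phi$ such that
$$\langle z_\phi,m_\phi\rangle<52\varepsilon t^2,\qquad\|z_\phi-\hat\theta_\omega\|\le\hat r_\omega\quad\text{for all }\omega\in\phi.\tag{A7}$$

*Step 4: the contradiction.* Let $\mathbb E$ denote the average over independent uniform choices of $\omega$ and $I$, with $\phi=(I,\omega_I)$. Put $m=\mathbb E\hat\theta_\omega$. The average defining $m_\phi$ omits at most a fraction $a/q$ of the grid, so $\|m-m_\phi\|\le52ta/q$. Also $\|z_\phi\|\le42t$. By (A7) and the choice of $q$,
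$$\langle z_\phi,m\rangle\le53\varepsilon t^2 .$$

Consider the orthogonal Hoeffding decomposition of $\omega\mapsto\hat\theta_\omega$. Conditioning on $\omega_I$ retains exactly the components indexed by subsets of $I$. A fixed nonempty set lies in $I$ with probability at most $a/b$. Therefore
$$\mathbb E\|\hat\theta_\omega-\mathbb E(\hat\theta_\omega\mid\phi)\|^2\ge\kappa\,\mathbb E\|\hat\theta_\omega-m\|^2 .$$
Using (A7), Pythagoras' theorem and Jensen's inequality,
$$\begin{aligned}
\mathbb E\hat r_\omega^2\ge\mathbb E\|\hat\theta_\omega-z_\phi\|^2
&\ge\kappa\,\mathbb E\|\hat\theta_\omega-m\|^2+\|m-\mathbb Ez_\phi\|^2\\
&\ge\kappa\,\mathbb E\|\hat\theta_\omega\|^2-106\varepsilon t^2\\
&\ge\kappa K^2\,\mathbb E\hat r_\omega^2-106\varepsilon t^2 .
\end{aligned}$$
Since $\hat r_\omega\ge t>0$ and $\kappa K^2-1=107\varepsilon$, this is impossible. The miscoverage is therefore at most $5\delta/2$. ∎

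### A1.3 Proof of Theorem 3

Fix an integer $M\ge2/\eta$, and let $\mathcal L=(\mathbb Z/n\mathbb Z)^M$. Let the observations be uniform on $[R]^{\mathcal L}$. Call two points *linked* if they agree in some coordinate. Call a sample *generic* if no two of its observations are linked. Choose $R$ so large that a sample is generic with probability at least $1-\eta/2$.

The coordinates of the estimator are indexed by ordered pairs $(U,V)$ of disjoint $n$-element sets in which every point of $U$ is linked to every point of $V$. A generic sample cannot meet both $U$ and $V$. Put $w=0.4n$. For a sample whose set of distinct values is $D$, define
$$T_{U,V}=\psi_D(|D\cap U|)-\psi_D(|D\cap V|),$$
where $\psi_D(0)=0$ and, for $j\ge1$,
$$\psi_D(j)=2\lceil j/w\rceil-\mathbf 1\{|D|=n\}.$$

Since $1/e<0.4$, for large $n$ a resample omits between $1$ and $w$ observations with probability at least $1-\alpha$. Consider such a resample of a generic sample. For each pair $(U,V)$, at most one of the two counts is nonzero. It changes from $j\ge1$ to some $j'\in[j-w,j]$. Thus $\lceil j'/w\rceil$ equals $\lceil j/w\rceil$ or $\lceil j/w\rceil-1$, and $T_{U,V}$ changes by exactly one. Hence $\hat r\le1$ on generic samples.

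From one sample $Z$, construct samples $Z^{(1)},\dots,Z^{(M)}$ by
$$(Z^{(a)}_i)_l=(Z_{i+l_a})_l,\qquad l=(l_1,\dots,l_M)\in\mathcal L,$$
with indices taken modulo $n$. This permutes the entries within each coordinate. Each $Z^{(a)}$ therefore has the law of $Z$, and is generic whenever $Z$ is.

Suppose $Z$ is generic and $a\ne b$. The points $Z^{(a)}_i$ and $Z^{(b)}_{i'}$ agree exactly in the coordinates $l$ with $i+l_a=i'+l_b$. They are thus linked and distinct. So the pair of sets $(Z^{(a)},Z^{(b)})$ indexes a coordinate of $T$. That coordinate equals $2\lceil2.5\rceil-1=5$ on $Z^{(a)}$, and $-5$ on $Z^{(b)}$.

The $M$ estimates are therefore at least $10$ apart, and each inflated ball has radius less than $5$. Any $\theta$ lies in at most one of these balls. Its coverage probability is at most $1/M+\eta/2\le\eta$. ∎

### A1.4 Proof of Theorem 4

Let $N_i$ be the number of times observation $i$ is used, with $N_i=1$ for the original fit. Stochastic orders refer to the data and the resampling jointly. Write $X_1=X_S$ and $X_2=X_{S^c}$.

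*Selection.* Let $\tilde b$ minimize the lasso criterion with weights $N_i$ over vectors supported on $S$. Since $n^{-1}\sum_iN_ix_{i,S}x_{i,S}^{\rm T}\to I$ in probability, we have $\tilde b-\beta^0_S=O_p(\lambda_1+n^{-1/2})$. All entries of $\tilde b$ are thus nonzero with probability tending to one.

The weights and the residuals $\tilde\epsilon_i=y_i-x_{i,S}^{\rm T}\tilde b$ are independent of $X_2$. Given them, each score $n^{-1}\sum_iN_ix_{ij}\tilde\epsilon_i$ with $j\notin S$ is centered Gaussian, with variance $n^{-2}\sum_iN_i^2\tilde\epsilon_i^2=O_p(1/n)$. The largest absolute score is therefore $O_p\{(\log p/n)^{1/2}\}=o_p(\lambda_1)$. With probability tending to one, the Karush–Kuhn–Tucker inequalities hold strictly off $S$, and $\hat S=S$. We may thus replace $\hat S$ by $S$ in the original fit and in any fixed number of replicates.

*Expansion.* Let $D=\{i:N_i>0\}$, and put
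$$G=X_{2,D}X_{2,D}^{\rm T}+\mathrm{diag}(N_i^{-1})_{i\in D}.$$
Minimizing first over the penalized coefficients shows that the fit $(b_1,b_2)$ is
$$b_1=(X_{1,D}^{\rm T}G^{-1}X_{1,D})^{-1}X_{1,D}^{\rm T}G^{-1}Y_D,\qquad b_2=X_{2,D}^{\rm T}G^{-1}(Y_D-X_{1,D}b_1).$$
All $n$ singular values of the Gaussian matrix $X_2$ are $\sqrt p+O_p(\sqrt n)$ (Davidson and Szarek 2001). Hence $X_2X_2^{\rm T}/p-I$ and $pG^{-1}-I$ are $o_p(1)$ in operator norm. Given the design and the weights, $b_1-\beta^0_S$ has mean zero and covariance $O_p(1/n)$. Thus $\|X_1(b_1-\beta_S^0)\|_2=O_p(1)$. It follows that
$$b_2=X_2^{\rm T}v/p,\qquad\|v-\epsilon\mathbf 1_D\|_2=o_p(\sqrt n),$$
where $\epsilon\mathbf 1_D$ is the error vector with the entries outside $D$ set to zero.

Consequently, for two fits with index sets $D$ and $D'$,
$$\frac{p}{n\sigma^2}\langle b_2,b_2'\rangle=\frac{|D\cap D'|}n+o_p(1).\tag{A8}$$
The joint law of the fits $b_2$ is also invariant under a common rotation, because the law of $X_2$ is.

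*Part (a).* By (A8), $p\|\hat\theta\|_2^2/(n\sigma^2)\to1$ and $p\|\hat\theta^*-\hat\theta\|_2^2/(n\sigma^2)\to1/e$ in probability. Put $s_n=\sigma\sqrt n/p$. By rotation invariance, we may write
$$\hat\theta=\{1+o_p(1)\}s_n\xi,\qquad\hat\theta^*-\hat\theta=\{1+o_p(1)\}e^{-1/2}s_n\xi',$$
where the $o_p(1)$ terms are scalars and each of $\xi,\xi'$ is a standard Gaussian vector.

Let $a_p=\sqrt p$ for the Euclidean norm and $a_p=\sqrt{2\log p}$ for the maximum norm. Both $\|\xi\|/a_p$ and $\|\xi'\|/a_p$ tend to one in probability. By Markov's inequality applied to the conditional probabilities, $\hat r/(s_na_p)\to e^{-1/2}$ in probability. This proves the claim for $K>\sqrt e$.

For $K<\sqrt e$, fix $K'\in(K/\sqrt e,1)$. Uniformly in $\theta$, the coverage is at most $\mathrm{pr}(\|\xi-\theta/s_n\|\le K'a_p)+o(1)$. By Anderson's inequality, translating a symmetric convex set cannot increase its standard Gaussian measure. The coverage is thus at most $\mathrm{pr}(\|\xi\|\le K'a_p)+o(1)\to0$.

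*Part (b).* Take $m$ independent replicates. By (A8) and rotation invariance, their $j$th coordinates divided by $s_n$ converge jointly to a centered Gaussian vector with variances $\rho$ and covariances $\rho^2$. This limit can be written as $\rho\xi_0+\{\rho(1-\rho)\}^{1/2}\xi_l$, for $l=1,\dots,m$, with i.i.d. standard normal $\xi_0,\dots,\xi_m$.

Let $h=\mathrm{pr}^*\{(\hat\beta^*_{\rm LPR})_j\le0\}$. Since $\rho/(1-\rho)=e-1$, we get $Eh^m\to E\Phi(-\sqrt{e-1}\,\xi_0)^m$ for every $m$. Thus $h$ converges in distribution to $\Phi(-\sqrt{e-1}\,\xi_0)$. The bootstrap mass at zero tends to zero in probability. The coverage therefore tends to
$$\mathrm{pr}\{\alpha/2<\Phi(-\sqrt{e-1}\,\xi_0)<1-\alpha/2\},$$
which is the stated limit. ∎

### A1.5 Proof of Corollaries 1 and 2

For Corollary 1(a), choose $\varepsilon>0$ so that $K/(1+\varepsilon)$ still exceeds the relevant factor. The radius $(1+\varepsilon)\hat r$ satisfies Condition 2 with some $\alpha_n\to0$, and Theorem 1 or 2 applies.

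For Corollary 1(b), apply Proposition 1(i) with $t=(1+\varepsilon)r_n$, where $5+4\varepsilon<K$. With probability tending to one, $\hat r\le t$ and $\hat r+4t\le K\hat r$.

For Corollary 2, the points $\theta$ and $2\theta^0-\theta$ have the same coverage probability. A ball containing both contains their midpoint $\theta^0$. ∎

### A1.6 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Let $E_i$ integrate out $V_i$, and put $U_i=2E_i-\mathrm{Id}$. For fixed values of the other variables, $U_i$ is an isometry of $L^2$ in the variable $V_i$. Expanding $\prod_iE_i=\prod_i(\mathrm{Id}+U_i)/2$ shows that the expectation operator is the average of $\prod_{i\notin I}U_i$ over a uniformly random $I\subset[N]$. The Cauchy–Schwarz inequality, conditional on $(I,V_I)$, gives
$$u_0u_1\le E\sqrt{g_0}\;E\sqrt{g_1}=E\Big[\sqrt{g_0}\,\Big(\prod_{i\notin I}U_i\Big)\sqrt{g_1}\Big]\le E(g_0^Ig_1^I)^{1/2}.\tag{A9}$$
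This step does not use symmetry.

Let $I_1=I$. Obtain $I_{j+1}$ from $I_j$ by adding each remaining index independently with probability $1/2$. Put $\Psi_j=E(g_0^{I_j}g_1^{I_j})^{1/2}$. Applying (A9) conditionally on $(I_j,V_{I_j})$ gives
$$\Psi_{j+1}\ge E(g_0^{I_j}g_1^{I_j})\ge\Psi_j^2 .$$
Hence $\Psi_l\ge(u_0u_1)^{2^{l-1}}$.

For a fixed set $I$, symmetry shows that $E(g_0^Ig_1^I)^{1/2}$ is a function $\psi(|I|)\in[0,1]$. It is nonincreasing, by Jensen's inequality for the concave function $\sqrt{xy}$. So $\Psi_l\le\psi(k)+\mathrm{pr}(|I_l|<k)$. Finally, $|I_l|$ is binomial with parameters $N$ and $1-2^{-l}$. Hoeffding's inequality bounds the last probability by $e^{-2\zeta^2N}$. ∎

*Proof of Lemma 2.* Let $H_1,\dots,H_L$ be popular, allowing repetitions. Put $g_j=\mathbf 1\{\mu_V(H_j)\ge1-\tau\}$. These are symmetric functions of $V$ with means at least $\eta$.

Set $k_1=N$ and $k_{j+1}=\lfloor\{1-\zeta/(2L)\}k_j\rfloor$. For large $n$, we have $k_L\ge(1-\zeta/2)N-L\ge k$. Define symmetric functions $G_j$ of $V_{[k_j]}$ by
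$$G_1=g_1,\qquad G_{j+1}=G_j^{[k_{j+1}]}\,g_{j+1}^{[k_{j+1}]} .$$
By induction, $0\le G_j\le g_i^{[k_j]}$ for all $i\le j$.

Fix $l$ with $2^{-l}\le\zeta/(4L)$, and put $A=2^{l-1}$. Apply Lemma 1 to $G_j$ and $g_{j+1}^{[k_j]}$, with $\zeta/(4L)$ in place of $\zeta$. Together with Jensen's inequality, this gives
$$(EG_{j+1})^{1/2}\ge(\eta\,EG_j)^A-e^{-c_1n}$$
for some $c_1>0$ depending only on $K$. Let $\gamma_1=1$, $\gamma_{j+1}=2A(\gamma_j+1)+2$ and $\gamma=\gamma_L$. Since $\eta\le1/2$ and $e^{-c_1n}\le\eta^\gamma$, induction yields $EG_j\ge\eta^{\gamma_j}$.

Let $G=G_L^{[k]}$. Then $EG\ge\eta^\gamma$, and $G\le g_j^{[k]}$ for every $j$. By symmetry of $g_j$,
$$E\{G\,\nu_{V_{[k]}}(H_j^c)\}\le E\{g_j\,\nu_{V_{[k]}}(H_j^c)\}=E\{g_j\,\mu_V(H_j^c)\}\le\tau .$$
If the sets $H_j$ had no common point, then $\sum_j\nu_y(H_j^c)\ge1$ for every $y$. Summing over $j$ would give $\eta^\gamma\le L\tau=\eta^\gamma/2$, a contradiction. ∎

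## A2. Example related to Remark 3

Let $\ell=\lceil\log(1/\alpha)\rceil$, and let the $Z_i$ be Bernoulli with mean $\ell/(en)$. Take $\hat\theta=\max_iZ_i$ with the exact radius. If $\sum_iZ_i=0$, then $\hat\theta=0$ and $\hat r=0$. If $\sum_iZ_i=\ell$, then $\hat\theta=1$. In this case too $\hat r=0$, because
$$\mathrm{pr}^*(\hat\theta^*=0)=(1-\ell/n)^n\le\alpha .$$

As $n\to\infty$, the probabilities of the two events tend to $e^{-\ell/e}$ and $e^{-\ell/e}(\ell/e)^\ell/\ell!$. Both limits are at least $e^{-\ell/e}/(e\sqrt\ell)$. Whatever the value of $K$, every target is missed on one of the two events. The limiting miscoverage is therefore at least $\alpha^{1/e+o(1)}$ as $\alpha\to0$.

## References

Adiprasito, K., Bárány, I., Mustafa, N. H. and Terpai, T. (2020). Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.* **64**, 233–258.

Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.* **38**, 51–82.

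Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* **45**, 615–646.

Chatterjee, A. and Lahiri, S. N. (2010). Asymptotic properties of the residual bootstrap for lasso estimators. *Proc. Amer. Math. Soc.* **138**, 4497–4509.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309–2352.

Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F. and Zdeborová, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. In *Uncertainty in Artificial Intelligence*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7**, 343–350.

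Dezeure, R., Bühlmann, P. and Zhang, C.-H. (2017). High-dimensional simultaneous inference with the bootstrap. *TEST* **26**, 685–719.

Efron, B. (1979). Bootstrap methods: Another look at the jackknife. *Ann. Statist.* **7**, 1–26.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**.

Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel J. Math.* **2**, 183–190.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* **18**, 851–869.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: Confidence regions from convex hulls. *J. R. Stat. Soc. Ser. B* **86**. arXiv:2105.14577.

Liu, H., Xu, X. and Li, J. J. (2020). A bootstrap lasso + partial ridge method to construct confidence intervals for parameters in high-dimensional sparse linear models. *Statist. Sinica* **30**, 1333–1355. arXiv:1706.02150.

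Maillard, G. and Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* **23**, 1062–1097.

Pötscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. *Sankhyā A* **71**, 1–18.

Soloff, J. A., Barber, R. F. and Willett, R. (2024a). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* **25**. arXiv:2301.12600.

Soloff, J. A., Barber, R. F. and Willett, R. (2024b). Stability via resampling: Statistical problems beyond the real line. arXiv:2405.09511.

Zhang, X. and Cheng, G. (2017). Simultaneous inference for high-dimensional linear models. *J. Amer. Statist. Assoc.* **112**, 757–768.
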